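# THE ASYMPTOTIC MINIMUM OF THE MEAN INTEGRATED SQUARED ERROR OF KERNEL ESTIMATORS FOR MULTIVARIATE DENSITIES WITH JUMPS OR KINKS

Claude

*Autonomous unpublished manuscript*

## Summary

For a univariate density with finitely many jumps or kinks, van Eeden [15] determined the asymptotic mean integrated squared error (MISE) of a kernel estimator and, for jumps, the best non-negative kernel. Cline [6] showed, again in one dimension, that a smaller MISE can be reached when the shape of the kernel depends on the sample size $n$.

Here these problems are studied for densities on $\mathbb R^d$ whose derivatives of order $m-1$ are bounded and of bounded variation, those of lower order being integrable. We find the infimum, over kernels of fixed shape and arbitrary sign, of the constant in the rate $n^{-(2m-1)/(d+2m-1)}$. If the jump set is covered, up to a null set, by countably many $C^2$ hypersurfaces, we also find the exact constant for the best kernel at each $n$. This covering condition cannot be omitted. For the uniform density on any centrally symmetric convex body of volume one, both constants are explicit multiples of the affine surface area. Finally, if $m\le2$ and the normals to the jump set span $\mathbb R^d$, there is a unique best non-negative kernel, and non-negative kernels of varying shape do not improve on it to first order.

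*Key words and phrases:* Density estimation, mean integrated squared error, optimal kernel, bounded variation, affine surface area.

## 1. Introduction

Suppose that $X_1,\dots,X_n$ is a sample from a density $f$ on $\mathbb R^d$, and consider the estimators

$$f_n(x)=\frac1n\sum_{i=1}^nW(x-X_i),\tag{1.1}$$

where $W\in L^2$ is non-random. Their mean integrated squared error is written $\mathrm{MISE}_n(W)$. If $W(x)=h^{-d}w(x/h)$, where $w$ does not depend on $n$, we speak of a kernel of fixed shape and write $\mathrm{MISE}(h)$.

For $d=1$ and piecewise smooth $f$, van Eeden [15] obtained the rates $n^{-1/2}$ (jumps) and $n^{-3/4}$ (kinks) with their constants. She proved that the double exponential density is the best kernel in the first case; the second was taken up by Swanepoel [14]. Further univariate expansions are due to Cline and Hart [7] and van Es [16], and upper bounds under bounded variation to Hjort and Ushakov [10]. Watson and Leadbetter [17] found the $W$ that is best for given $n$ and $f$. Cline [6] obtained the asymptotic MISE of this kernel for $d=1$, when the characteristic function behaves like a Fourier series times a regularly varying function.

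In several dimensions, Poliakovsky [11], Beretti and Gennaioli [4] and Antezana, Levi, Marzo and Ortega-Cerdà [3] expressed certain quadratic functionals of a bounded function of bounded variation through its jumps. For radial kernels and $m=1$, the bias term of Theorem 3.1 below is essentially contained in [3]. That theorem is only our starting point.

The purpose of this paper is to optimize over the kernel in every dimension. The answer is no longer a function of the total squared jump. It depends on the distribution of the normals to the jump set and, when the kernel may vary with $n$, on interference between points with parallel normals. To our knowledge Theorems 3.2–3.4 are new for $d\ge2$. For $d=1$, Theorem 3.3 gives a limit of Cline's type for every density of bounded variation, singular part allowed, and Theorem 3.4 extends van Eeden's optimality theorem to all sequences of non-negative kernels.

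The conditions and some examples are in Section 2. The results are stated in Section 3 and proved in Section 4.

## 2. The conditions on the kernel and the density

Fix an integer $m\ge1$ and put

$$p=2m-1,\qquad q=d+p,\qquad\beta=d/q.$$

Write $\hat u(\xi)=\int e^{i\xi\cdot x}u(x)dx$ and $\varphi=\hat f$. Polar coordinates are $\xi=r\theta$, with $\theta$ in the unit sphere $S$, and $d\theta$ is surface measure. Hausdorff measure of dimension $d-1$ is denoted by $\mathcal H$. For $d=1$, both $d\theta$ and $\mathcal H$ are counting measures and a hypersurface is a point.

Let $\mathcal B$ be the class of bounded, integrable, vector-valued functions of bounded variation on $\mathbb R^d$.

*Condition A.* The kernel $w$ is real and square integrable, $\hat w$ is bounded and continuous, and $1-\hat w(\xi)=O(|\xi|^m)$ as $\xi\to0$.

*Condition B.* The density $f$ has integrable weak derivatives up to order $m-1$. The vector $U$ of all its $d^{m-1}$ derivatives of order $m-1$ belongs to $\mathcal B$. (For $m=1$, $U=f$.)

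Under Condition B, $|\hat U(\xi)|=|\xi|^{m-1}|\varphi(\xi)|$, and hence $f\in L^2$.

We use the following facts from Ambrosio, Fusco and Pallara ([2], Chapters 2 and 3). A function $u\in\mathcal B$ has a countably rectifiable jump set $J_u$, with unit normal $\nu$ and jump $[u]=u^+-u^-$, and $\int_{J_u}|[u]|^2d\mathcal H<\infty$. The function $j(u)$, equal to $[u]\otimes\nu$ on $J_u$ and to zero elsewhere, is linear in $u$ up to $\mathcal H$-null sets. The normals to two rectifiable sets agree up to sign $\mathcal H$-almost everywhere on their intersection.

Define a finite symmetric measure on $S$ by

$$\sigma_u(E)=\int_{J_u}|[u]|^2\{1_E(\nu)+1_E(-\nu)\}\,d\mathcal H,\tag{2.1}$$

and let $s_u(\theta)$ be the density of its absolutely continuous part. For $u=U$ we write simply $J$, $\sigma$ and $s$. One of the theorems needs, in addition,

*Condition C.* Apart from an $\mathcal H$-null set, $J$ is covered by countably many hypersurfaces of class $C^2$.

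Given such a covering, assign each point of $J$ to the first hypersurface containing it. Discard the null set of points that are not covered or at which $\nu$ is not normal to that hypersurface. Let $\kappa(x)$ be the Gauss curvature of the hypersurface at $x$. For $\theta=\pm\nu(x)$, let $\iota(x,\theta)$ be the signature (positive minus negative eigenvalues) of the Hessian at $x$ of $z\mapsto\theta\cdot z$ on the hypersurface. For $d=1$ put $\kappa=1$ and $\iota=0$. Let

$$E_0=\{x\in J:\kappa(x)=0\},\qquad J_\theta=\{x\in J\setminus E_0:\nu(x)=\pm\theta\}.$$

**LEMMA 2.1.** *Suppose that Conditions B and C hold.*

(a) *The normals $\pm\nu(x)$, $x\in E_0$, lie in a symmetric null set $Z_0\subset S$.*

(b) *$J\setminus E_0$ is a disjoint union of Borel sets $E_j\subset\Gamma_j$, $j\ge1$. Each $\Gamma_j$ is a piece of a covering hypersurface and has, in suitable orthonormal coordinates, the form $\{(y,g_j(y)):y\in V_j\}$. Here $V_j$ is an open ball in $\mathbb R^{d-1}$, and near its closure $g_j$ is $C^2$ and $\nabla g_j$ is a diffeomorphism.*

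(c) *For almost every $\theta$ the set $J_\theta$ is countable, the numbers $\theta\cdot x$, $x\in J_\theta$, are distinct, and*

$$s(\theta)=\sum_{x\in J_\theta}|[U](x)|^2/|\kappa(x)|.\tag{2.2}$$

**PROOF.** Only $d\ge2$ needs proof. The Gauss map of a $C^2$ hypersurface is $C^1$ with Jacobian $|\kappa|$. So (a) follows from the area formula and (b) from the inverse function theorem.

A direction $\theta$ is normal to $\Gamma_j$ at no more than one point $x_j(\theta)$, and a change of variables gives

$$\int\frac{\psi(x_j(\theta),\theta)}{|\kappa(x_j(\theta))|}d\theta=\int_{\Gamma_j}\{\psi(x,\nu)+\psi(x,-\nu)\}d\mathcal H,\qquad\psi\ge0.\tag{2.3}$$

Together with (a), this proves (2.2).

The spherical gradient of $\theta\cdot x_j(\theta)$ is the component of $x_j(\theta)$ orthogonal to $\theta$. Two $C^1$ functions have equal gradients almost everywhere on the set where they are equal. Hence, for almost every $\theta$, the equality $\theta\cdot x_i(\theta)=\theta\cdot x_j(\theta)$ implies $x_i(\theta)=x_j(\theta)$. ∎

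By the lemma, for almost every $\theta$ the series

$$P_\theta(r)=\sum_{x\in J_\theta}\frac{(\theta\cdot\nu(x))\,[U](x)}{|\kappa(x)|^{1/2}}\exp\Big\{\frac{i\pi}4\iota(x,\theta)+ir\,\theta\cdot x\Big\}\tag{2.4}$$

has distinct frequencies and square summable coefficients. It therefore converges in $L^2$ of the Bohr compactification of the line. Let $\mathcal M$ denote the mean with respect to Haar measure on this group, so that $\mathcal M|P_\theta|^2=s(\theta)$. For a finite sum $P$ and continuous $G$, one has $\mathcal MG(P)=\lim_{T\to\infty}T^{-1}\int_0^TG(P(r))dr$.

Some examples follow.

1. For $d=1$, Condition C always holds, and $s(\pm1)$ is the sum of the squared jumps of $U$. Van Eeden's densities with a jump satisfy Condition B with $m=1$ and $s=\delta$, in her notation. Her continuous densities satisfy it with $m=2$ and $s=\Delta$. Her kernels satisfy Condition A for $m\le2$.

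2. The uniform density on any convex body satisfies Condition B with $m=1$. It also satisfies Condition C: by Alberti [1], the set where a convex function on $\mathbb R^d$ is not differentiable is covered in this way, and this applies to the distance from the body.

3. For the uniform density on a polytope in $\mathbb R^d$, $d\ge2$, the measure $\sigma$ is atomic and $s=0$.

4. The density proportional to $(1-|x|^2)_+$ satisfies Conditions B and C with $m=2$, and $\sigma$ is a multiple of $d\theta$.

## 3. The main results

Put

$$R(w)=\int w^2,\qquad B(w)=\frac1{2\pi}\int_S\int_0^\infty\frac{|1-\hat w(r\theta)|^2}{r^{2m}}\,dr\,\sigma(d\theta),$$

$$M_0(w)=\Big\{\frac{R(w)}{1-\beta}\Big\}^{1-\beta}\Big\{\frac{B(w)}{\beta}\Big\}^{\beta},\qquad c=\frac{\pi\,(2\pi)^{(d-1)\beta-d}}{q\sin\pi\beta}.$$

**THEOREM 3.1.** *Under Conditions A and B, as $n\to\infty$ and $h\to0$,*

$$\mathrm{MISE}(h)=\frac{R(w)}{nh^d}+h^pB(w)+o(h^p)+O(n^{-1}).$$

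*If $B(w)>0$, the asymptotically best bandwidth of the form $Kn^{-\alpha}$ has $\alpha_0=1/q$ and $K_0=\{dR(w)/(pB(w))\}^{1/q}$. For this bandwidth $n^{1-\beta}\mathrm{MISE}\to M_0(w)$.*

For $d=1$ and $m=1,2$, Parseval's formula turns this into the two non-smooth cases of Theorems 3.1 and 3.2 of [15]. The next theorem optimizes over $w$.

**THEOREM 3.2.** *Under Condition B,*

$$\inf_wM_0(w)=c\int_Ss(\theta)^\beta d\theta,\tag{3.1}$$

*the infimum being over all kernels satisfying Condition A.*

*When (3.1) is positive, it is attained if and only if $d\theta=G(\theta)\sigma(d\theta)$ for some continuous $G\ge0$. The optimal kernels are then exactly those with*

$$\hat w(r\theta)=\{1+\lambda G(\theta)r^q\}^{-1},\qquad\lambda>0.\tag{3.2}$$

For $d=m=1$, (3.1) equals $\sqrt\delta/2$ and (3.2) is the double exponential kernel. For $d\ge2$, the singular part of $\sigma$ contributes nothing to (3.1), although it contributes to the bias. For instance, the infimum is zero for a polytope.

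Now let the kernel be chosen freely at each sample size, and put

$$\mathrm{MISE}_n^*=\inf_{W\in L^2}\mathrm{MISE}_n(W).$$

**THEOREM 3.3.** (a) *Under Condition B, $\limsup n^{1-\beta}\mathrm{MISE}_n^*\le c\int_Ss^\beta d\theta$.*

(b) *Under Conditions B and C,*

$$\lim_{n\to\infty}n^{1-\beta}\mathrm{MISE}_n^*=c\int_S\mathcal M|P_\theta|^{2\beta}\,d\theta.\tag{3.3}$$

*This limit is positive if and only if $\sigma$ is not singular with respect to $d\theta$.*

(c) *For $d=2$ and $m=1$ there is a density satisfying Condition B for which $\sigma$ is not singular and yet $\liminf n^{1-\beta}\mathrm{MISE}_n^*=0$.*

Since (3.1) equals $c\int(\mathcal M|P_\theta|^2)^\beta d\theta$, the loss from fixing the shape is exactly the gap in Jensen's inequality.

Both constants are explicit for convex bodies. Let $D$ be a convex body with volume $|D|$, and let $\rho$ be the density of the absolutely continuous part of its surface area measure. The affine surface area of $D$ is $\Omega(D)=\int_S\rho^{d/(d+1)}d\theta$ (Schneider [13], Section 10.5).

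**COROLLARY 3.1.** *Let $f$ be uniform on a convex body $D$, with $m=1$ and $\beta=d/(d+1)$. Then*

$$\inf_wM_0(w)=\frac c{|D|^{2\beta}}\int_S\{\rho(\theta)+\rho(-\theta)\}^\beta d\theta,$$

$$\lim_{n\to\infty}n^{1/(d+1)}\mathrm{MISE}_n^*=\frac c{2\pi|D|^{2\beta}}\int_S\int_0^{2\pi}\big|\rho(\theta)^{1/2}+e^{it}\rho(-\theta)^{1/2}\big|^{2\beta}dt\,d\theta.$$

*If $D$ is centrally symmetric, these constants are respectively*

$$2^\beta\,\frac{c\,\Omega(D)}{|D|^{2\beta}}\qquad\text{and}\qquad\frac{\Gamma(1+2\beta)}{\Gamma(1+\beta)^2}\,\frac{c\,\Omega(D)}{|D|^{2\beta}}.$$

No smoothness or strict convexity is assumed here. The affine isoperimetric inequality ([13], Section 10.5) says that ellipsoids maximize $\Omega$ for given volume. Hence they maximize both constants among symmetric bodies of given volume.

For a plane body of constant width, $\sigma$ is a multiple of $d\theta$, so $\hat w=(1+|\xi|^3)^{-1}$ is an optimal fixed shape. For the Reuleaux triangle $\rho(\theta)\rho(-\theta)=0$ almost everywhere, and this kernel attains (3.3) as well. For a ball it does not. Table 1 lists the ratio of (3.3) to $M_0(w)$ in that case.

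**Table 1.** Asymptotic efficiencies for the uniform density on a ball

| Kernel | $d=1$ | $d=2$ | $d=3$ |
|---|---|---|---|
| $\hat w=(1+r^{d+1})^{-1}$ | .900 | .920 | .936 |
| standard normal | .877 | .912 | .915 |

The last theorem concerns kernels that are probability densities, as in [15]. Let $\mathrm{MISE}_n^+$ be the infimum of $\mathrm{MISE}_n(W)$ over all square integrable probability densities $W$. No symmetry or moment condition is imposed.

**THEOREM 3.4.** *Suppose that Condition B holds with $m=1$ or $m=2$, and that the support of $\sigma$ spans $\mathbb R^d$. Then $R(w)+B(w)$ has a unique minimizer $w_+$ among square integrable probability densities. It is symmetric, and*

$$\lim_{n\to\infty}n^{1-\beta}\mathrm{MISE}_n^+=R(w_+)+B(w_+)=:M^+>0.$$

*Moreover:*

(a) *$M^+$ is the infimum of $M_0(w)$ over symmetric, compactly supported, square integrable densities $w$.*

(b) *If densities $W_n$ satisfy $n^{1-\beta}\mathrm{MISE}_n(W_n)\to M^+$, then $h^dW_n(h\,\cdot)\to w_+$ in $L^2$, where $h=n^{-1/q}$.*

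(c) *If $d=m=1$, then $w_+(t)=\frac12\sqrt\delta\,e^{-\sqrt\delta|t|}$, where $\delta$ is the sum of the squared jumps of $f$, and $M^+$ equals (3.1). In all other cases $M^+$ is strictly larger than (3.1).*

Thus the gain from varying the shape of the kernel requires negative values. We do not give $w_+$ in closed form for $d\ge2$. Like the optimal bandwidth, the optimal kernels in this section depend on $f$; their choice from the data is not considered.

## 4. Proofs of the results in Section 3

Throughout, $\Lambda(z)=z/(1+z)$ and $\omega=(2\pi)^{d-1}$, and $C$ denotes a constant that may change from line to line. For $u\in\mathcal B$ define

$$z_h^u(\xi)=h^{-d-1}|\xi|^{2-2m}|\hat u(\xi/h)|^2,\qquad Q_h(u)=(2\pi)^{-d}\int\Lambda(z_h^u)\,d\xi,$$

and the following measures on $\mathbb R^d\setminus\{0\}$:

$$\mu_h^u=(2\pi)^{-d}z_h^u(\xi)\,d\xi,\qquad\mu^u=(2\pi)^{-1}r^{-2m}dr\,\sigma_u(d\theta).$$

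The superscript is dropped when $u=U$. In that case $z_h(\xi)=h^{-q}|\varphi(\xi/h)|^2$ and $B(w)=\int|1-\hat w|^2d\mu$.

**LEMMA 4.1.** *Assume Condition B. If $W=h^{-d}w(\cdot/h)\in L^2$ and $\hat w$ is bounded, then*

$$0\le\frac{R(w)}{nh^d}+h^p\int|1-\hat w|^2d\mu_h-\mathrm{MISE}_n(W)\le\frac{\|\hat w\|_\infty^2R(f)}n.\tag{4.1}$$

*Further, with $h=n^{-1/q}$,*

$$n^{1-\beta}\mathrm{MISE}_n^*=Q_h(U)+O(n^{-\beta}).\tag{4.2}$$

**PROOF.** As in [17], Parseval's formula gives

$$\mathrm{MISE}_n(W)=(2\pi)^{-d}\int\{n^{-1}|\hat W|^2(1-|\varphi|^2)+|1-\hat W|^2|\varphi|^2\}d\xi,$$

and (4.1) follows by a change of scale.

With $z=|\varphi|^2$, the integrand is minimized by $\hat W=nz/\{1+(n-1)z\}$, which is real, even and square integrable. The minimum is $z(1-z)/\{1+(n-1)z\}$, and

$$0\le\frac z{1+nz}-\frac{z(1-z)}{1+(n-1)z}=\frac{nz^3}{(1+nz)\{1+(n-1)z\}}\le\frac zn.$$

Integration and a change of scale give (4.2). ∎

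The next lemma is a directional version of the jump formulas of [3], [4] and [11]. Its one-dimensional core is Wiener's lemma.

**LEMMA 4.2.** *Let $u\in\mathcal B$. If $\psi$ is bounded and continuous and $\psi(\xi)=O(|\xi|^{2m})$ at the origin, then $\int\psi\,d\mu_h^u\to\int\psi\,d\mu^u$ as $h\to0$.*

**PROOF.** We first show that, for every $y$,

$$h^{-1}\int|u(x+hy)-u(x)|^2dx\to\int_{J_u}|[u]|^2|y\cdot\nu|\,d\mathcal H.\tag{4.3}$$

We may assume $|y|=1$. For $d=1$ the left side is $\iint(1-|x-x'|/h)_+\,du(x)\cdot du(x')$. This tends to the sum of the squared jumps, and it is at most $2\|u\|_\infty$ times the total variation of $u$.

For $d\ge2$, use the slicing theorem ([2], Section 3.11). On almost every line parallel to $y$, the function $u$ has bounded variation, and its jumps are those of $u$ at the points where the line meets $J_u$. The total variation is integrable over the lines. Dominated convergence and the area formula for the projection of $J_u$ along $y$ now give (4.3).

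Put $\pi_h=|\xi|^{2m-2}\mu_h^u$ and $\pi_0=|\xi|^{2m-2}\mu^u$. By Parseval's formula and the identity $\int_0^\infty(1-\cos rt)r^{-2}dr=\pi|t|/2$, (4.3) states that

$$\int(1-\cos\xi\cdot y)\,d\pi_h\to\int(1-\cos\xi\cdot y)\,d\pi_0.$$

So the symmetric infinitely divisible laws with Lévy measures $\pi_h$ and no Gaussian part converge to the one with Lévy measure $\pi_0$ and no Gaussian part. By Sato ([12], Theorem 8.7), this has two consequences. Integrals of bounded continuous functions vanishing near the origin converge, and

$$\lim_{\varepsilon\to0}\limsup_{h\to0}\int_{|\xi|\le\varepsilon}|\xi|^2d\pi_h=0.$$

Apply these facts to $|\xi|^{2-2m}\psi(\xi)$, which is bounded, continuous and $O(|\xi|^2)$. ∎

**LEMMA 4.3.** *Let $u\in\mathcal B$ and*

$$\Phi(k)=(2\pi)^{-d}\int|k|^2d\xi+\int|1-k|^2d\mu^u.$$

*Let $Z\subset S$ be a symmetric null set carrying the singular part of $\sigma_u$. Put $k_0(r\theta)=1$ for $\theta\in Z$, and $k_0(r\theta)=\Lambda(\omega s_u(\theta)r^{-q})$ otherwise.*

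*Then $\min\Phi=c\int s_u^\beta d\theta$, and $k_0$ is the only minimizer up to $(d\xi+\mu^u)$-null sets. The same value is the infimum of $\Phi$ over real, even $k\in C_c^\infty$ that equal one near the origin.*

**PROOF.** Off the cone over $Z$ we have $\mu^u=(2\pi)^{-d}\omega s_ur^{-q}d\xi$. The first two assertions follow from the identities

$$|k|^2+z|1-k|^2=\Lambda(z)+(1+z)|k-\Lambda(z)|^2,\tag{4.4}$$

$$(2\pi)^{-d}\int_0^\infty\Lambda(\omega ar^{-q})r^{d-1}dr=c\,a^\beta,\qquad a\ge0.\tag{4.5}$$

For the last assertion, let $\chi\in C_c^\infty$ be real, even and equal to one near the origin. Both $\Phi(\chi)$ and $\Phi(k_0)$ are finite, so $k_0-\chi\in L^2(d\xi+\mu^u)$. The measure $d\xi+\mu^u$ is symmetric and locally finite on $\mathbb R^d\setminus\{0\}$. Hence $k_0-\chi$ can be approximated in this norm by real, even functions in $C_c^\infty(\mathbb R^d\setminus\{0\})$. ∎

**LEMMA 4.4.** *For $u,v\in\mathcal B$,*

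$$|Q_h(u+v)^{1/2}-Q_h(u)^{1/2}|\le Q_h(v)^{1/2},\tag{4.6}$$

$$\limsup_{h\to0}Q_h(v)\le c\int s_v^\beta d\theta\le C\Big(\int s_v\,d\theta\Big)^\beta,\tag{4.7}$$

*where $C$ depends only on $d$ and $m$.*

**PROOF.** The function $t\mapsto\Lambda(t^2)^{1/2}$ is increasing and concave on $[0,\infty)$ and vanishes at zero, so it is subadditive. Minkowski's inequality gives (4.6).

For smooth $k$ as in Lemma 4.3, (4.4) gives

$$Q_h(v)\le(2\pi)^{-d}\int k^2d\xi+\int(1-k)^2d\mu_h^v.$$

Apply Lemmas 4.2 and 4.3, and then Hölder's inequality. ∎

Lemma 4.4 allows any part of $U$ with small $\int s\,d\theta$ to be discarded. A similar device is used in the spectral asymptotics of Birman and Solomyak [5].

The remaining part is handled by stationary phase. The classical pointwise formula, used for convex bodies by Herz [9], needs more smoothness than we have. The following mean square version needs only two derivatives. Its proof uses the Gaussian wave packet transform (see Folland [8]).

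Let $\ell=d-1\ge1$, and let $g,V$ be as in Lemma 2.1(b). Put $H=\nabla^2g$, and write $\operatorname{sgn}H$ for its signature. The Legendre transform $g^*$, defined by $g^*(\nabla g(y))=y\cdot\nabla g(y)-g(y)$, is $C^2$. At the point $\nabla g(y)$ its gradient is $y$ and its Hessian is $H(y)^{-1}$. Define the unitary operator

$$\mathcal F_\lambda v(\eta)=(\lambda/2\pi)^{\ell/2}\int e^{-i\lambda\eta\cdot y}v(y)dy.$$

**LEMMA 4.5.** *Let $a\in C_c(V)$. Put*

$$b(\nabla g(y))=a(y)|\det H(y)|^{-1/2}e^{i\pi\operatorname{sgn}H(y)/4},$$

*and $b=0$ outside $\nabla g(V)$. Then, as $\lambda\to\infty$,*

$$\|\mathcal F_\lambda(ae^{i\lambda g})-be^{-i\lambda g^*}\|_2\to0.$$

**PROOF.** Let $v_1=ae^{i\lambda g}$ and $v_2=\mathcal F_\lambda^{-1}(be^{-i\lambda g^*})$. A change of variables gives $\|v_1\|=\|v_2\|=\|a\|$.

Put $\varepsilon=\lambda^{-1/2}$ and $\gamma(t)=\pi^{-\ell/4}e^{-|t|^2/2}$. For $y\in V$ and $\zeta\in\mathbb R^\ell$, write $\eta=\nabla g(y)$ and define

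$$Tv(y,\zeta)=(2\pi)^{-\ell/2}\int v(y+\varepsilon t)\,e^{-i\lambda\{g(y)+\varepsilon\eta\cdot t\}}e^{-i\zeta\cdot t}\gamma(t)\,dt.$$

Plancherel's theorem in $\zeta$, followed by integration in $y$, gives $\|Tv\|\le\|v\|$. Since $\gamma$ is its own unitary Fourier transform, Parseval's formula also gives

$$Tv(y,\zeta)=(2\pi)^{-\ell/2}\int\mathcal F_\lambda v(\eta+\varepsilon t)\,e^{i\lambda\{g^*(\eta)+\varepsilon y\cdot t\}}\gamma(t-\zeta)\,dt.$$

Use the first expression for $v_1$ and the second for $v_2$. By Taylor's formula and dominated convergence, at every $(y,\zeta)$,

$$Tv_1\to\Xi(y,\zeta):=a(y)(2\pi)^{-\ell/2}\int e^{it\cdot H(y)t/2}e^{-i\zeta\cdot t}\gamma(t)\,dt,$$

$$Tv_2\to b(\eta)(2\pi)^{-\ell/2}\int e^{-it\cdot H(y)^{-1}t/2}\gamma(t-\zeta)\,dt.$$

The unitary Fourier transform of $e^{it\cdot Ht/2}$ is $|\det H|^{-1/2}e^{i\pi\operatorname{sgn}H/4}e^{-it\cdot H^{-1}t/2}$. Hence the two limits are equal. By Plancherel's theorem $\|\Xi\|=\|a\|$, and Fatou's lemma yields

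$$\liminf\|v_1+v_2\|\ge\liminf\|Tv_1+Tv_2\|\ge2\|a\|.$$

Therefore $\|v_1-v_2\|^2=4\|a\|^2-\|v_1+v_2\|^2\to0$. ∎

Let $a$ be a real, vector-valued function on $V_j$, regarded also as a function on $\Gamma_j$. If $\theta$ is normal to $\Gamma_j$ at $x$, put

$$p_j[a](\theta;r)=\pm a(x)|\kappa(x)|^{-1/2}\exp\{i\pi\iota(x,\theta)/4+ir\,\theta\cdot x\},$$

with the plus sign when $\theta$ points upwards in the coordinates of $\Gamma_j$. For all other $\theta$ put $p_j[a]=0$.

**LEMMA 4.6.** *For $j=1,\dots,N$, let $a_j\in C_c^1(V_j)$ and define, in the coordinates of $\Gamma_j$,*

$$u_j(y,t)=a_j(y)e^{-(t-g_j(y))}1\{t>g_j(y)\}.$$

*Put $u^*=\sum_ju_j$ and $P_\theta^*=\sum_jp_j[a_j](\theta;\cdot)$. Then*

$$\lim_{h\to0}Q_h(u^*)=c\int_S\mathcal M|P_\theta^*|^{2\beta}d\theta.$$

**PROOF.** Clearly $u_j\in\mathcal B$. We claim that

$$h^{-(d+1)/2}\hat u_j(\xi/h)-i\omega^{1/2}r^{-(d+1)/2}p_j[a_j](\theta;r/h)\to0\tag{4.8}$$

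in measure on bounded sets. For $d=1$ this is immediate from $\hat u_j(\xi)=a_je^{i\xi x_j}/(1-i\xi)$, where $\Gamma_j=\{x_j\}$.

For $d\ge2$, write $\xi=\tau(-\eta,1)$, fix $\tau>0$, and put $\lambda=\tau/h$. Then

$$\hat u_j(\xi/h)=(1-i\lambda)^{-1}(2\pi/\lambda)^{\ell/2}\mathcal F_\lambda(a_je^{i\lambda g_j})(\eta).$$

If $\eta=\nabla g_j(y)$, then $\theta$ is the upward normal at $x=(y,g_j(y))$, and

$$\xi\cdot x=-\tau g_j^*(\eta),\qquad\iota=\operatorname{sgn}H,\qquad|\kappa|=|\det H|(\tau/r)^{d+1}.$$

So Lemma 4.5, applied to each component, gives (4.8) in $L^2(d\eta)$ for each fixed $\tau>0$. Convergence in measure on the upper half-space follows by Fubini's theorem and bounded convergence. On the lower half-space it follows by complex conjugation.

Sum (4.8) over $j$. The function $t\mapsto\Lambda(t^2)$ is bounded and Lipschitz. Hence the part of $Q_h(u^*)$ coming from $r_1\le|\xi|\le r_2$, where $0<r_1<r_2$, equals

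$$(2\pi)^{-d}\int_S\int_{r_1}^{r_2}\Lambda\big(\omega r^{-q}|P_\theta^*(r/h)|^2\big)r^{d-1}dr\,d\theta+o(1).$$

For fixed $\theta$, $P_\theta^*$ is a trigonometric polynomial. Divide $[r_1,r_2]$ into short intervals, on each of which $r^{-q}$ and $r^{d-1}$ are nearly constant. This shows that the inner integral tends to

$$\int_{r_1}^{r_2}\mathcal M\Lambda(\omega r^{-q}|P_\theta^*|^2)r^{d-1}dr.$$

Bounded convergence then applies to the integral over $\theta$.

The region $|\xi|<r_1$ contributes at most $Cr_1^d$ to $Q_h(u^*)$. The region $|\xi|>r_2$ contributes at most $\mu_h^{u^*}(|\xi|>r_2)$, whose upper limit is at most $Cr_2^{-p}$ by Lemma 4.2. Let $r_1\to0$ and $r_2\to\infty$, and use Tonelli's theorem and (4.5). ∎

**PROOF OF THEOREM 3.1.** Combine (4.1) with Lemma 4.2 for $\psi=|1-\hat w|^2$. The remaining statements follow by balancing the two terms and minimizing $K^{-d}R(w)+K^pB(w)$. ∎

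**PROOF OF THEOREM 3.2.** With $u=U$ in Lemma 4.3,

$$M_0(w)=\inf_{K>0}\{K^{-d}R(w)+K^pB(w)\}=\inf_{K>0}\Phi(\hat w(K\,\cdot)).$$

The smooth functions $k$ in that lemma are transforms of kernels satisfying Condition A. This proves (3.1).

Suppose that (3.1) is positive and is attained by $w$. Then $B(w)>0$, so the infimum over $K$ is attained. After rescaling, $\hat w=k_0$ almost everywhere for $d\xi+\mu$. By Fubini's theorem and continuity we can choose $r_0>0$ so that $\hat w(r_0\theta)$ never vanishes and equals $k_0(r_0\theta)$ for $(d\theta+\sigma)$-almost every $\theta$. The continuous function

$$G(\theta)=\omega r_0^{-q}\{1/\hat w(r_0\theta)-1\}$$

satisfies $Gs=1$ almost everywhere, and it vanishes almost everywhere for the singular part of $\sigma$. Thus $d\theta=G\,d\sigma$, and $\hat w$ has the form (3.2).

Conversely, suppose $d\theta=G\,d\sigma$ with $G\ge0$ continuous. Then $G$ is even, and (3.2) with $\lambda=1/\omega$ is a version of $k_0$. It is bounded, continuous, square integrable and equal to $1+O(r^q)$ near the origin. So it defines an optimal kernel satisfying Condition A. Other values of $\lambda$ only rescale this kernel. ∎

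**PROOF OF THEOREM 3.3.** Part (a) follows from (4.2) and (4.7).

For (b), let $\alpha_j$ be the function on $\Gamma_j$ that equals the upward jump of $U$ on $E_j$ and is zero elsewhere. Then $P_\theta=\sum_jp_j[\alpha_j](\theta;\cdot)$. Given $\varepsilon>0$, choose $N$ and $a_j\in C_c^1(V_j)$ such that

$$\Big(\sum_{j>N}\int_{E_j}|[U]|^2d\mathcal H\Big)^{1/2}+\sum_{j\le N}\Big(\int_{\Gamma_j}|\alpha_j-a_j|^2d\mathcal H\Big)^{1/2}\le\varepsilon.\tag{4.9}$$

Form $u^*$ and $P^*$ as in Lemma 4.6, and put $v=U-u^*$.

By the linearity of $j(\cdot)$ and (4.9), $j(v)$ differs from $1_{E_0}j(U)$ by at most $\varepsilon$ in $L^2(\mathcal H)$. At $\mathcal H$-almost every point of $J_v\cap E_0$, the normal to $J_v$ lies in the null set $Z_0$. Consequently

$$\int s_v\,d\theta\le\sigma_v(S\setminus Z_0)\le2\int_{J_v\setminus E_0}|j(v)|^2d\mathcal H\le2\varepsilon^2.$$

Lemma 4.4 now gives

$$\limsup_{h\to0}|Q_h(U)^{1/2}-Q_h(u^*)^{1/2}|\le C\varepsilon^\beta.\tag{4.10}$$

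On the other hand, (2.3), Lemma 2.1(c), (4.9) and the triangle inequality give

$$\int\mathcal M|P_\theta-P_\theta^*|^2d\theta\le2\varepsilon^2.$$

Put $L(P)=(\int\mathcal M|P_\theta|^{2\beta}d\theta)^{1/2}$. Since $t\mapsto t^\beta$ is subadditive, Minkowski's and Hölder's inequalities yield

$$|L(P)-L(P^*)|\le L(P-P^*)\le C\varepsilon^\beta.\tag{4.11}$$

The constants in (4.10) and (4.11) depend only on $d$ and $m$. By Lemma 4.6, $Q_h(u^*)\to cL(P^*)^2$. Letting $\varepsilon\to0$ shows that $Q_h(U)\to cL(P)^2$, which by (4.2) is (3.3). Finally, $\mathcal M|P_\theta|^{2\beta}>0$ exactly when $\mathcal M|P_\theta|^2=s(\theta)>0$.

For (c), let $e_N(y)=\operatorname{sign}\sin(2^N\pi y)$ be the Rademacher functions. For positive integers $N_1<N_2<\cdots$ put

$$g(y)=\int_0^y\sum_{i\ge1}2^{-i}e_{N_i}(t)\,dt,$$

and let $g_{(j)}$ be defined in the same way with the sum stopped at $i=j$. Let $f$ be uniform on $\{0<y<1,\ g(y)<t<g(y)+1\}$, and let $f_{(j)}$ correspond to $g_{(j)}$. Since $g$ is Lipschitz, $f$ satisfies Condition B. Under Lebesgue measure on $(0,1)$, the derivative $g'$ is uniformly distributed on $(-1,1)$. So $\sigma$ is not singular, whatever the $N_i$ are.

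The $N_i$ are chosen recursively. Given $N_1,\dots,N_j$, the density $f_{(j)}$ is uniform on a polygon. By (a), there are $n_j\ge j$ and $W_j$ such that $n_j^{1/3}\mathrm{MISE}_{n_j}(W_j)<1/j$ under $f_{(j)}$. Now

$$\mathrm{MISE}_n(W)=n^{-1}\{R(W)-R(W*f)\}+R(W*f-f)$$

is continuous in $f\in L^1\cap L^2$. Also $\sup|g-g_{(j)}|\le2^{-N_{j+1}}$, regardless of later choices. So, if $N_{j+1}$ is large enough, the same inequality holds under $f$. ∎

**PROOF OF COROLLARY 3.1.** Up to a null set, $J$ is the boundary of $D$, and the jump has modulus $1/|D|$. Thus $s(\theta)=\{\rho(\theta)+\rho(-\theta)\}/|D|^2$.

For almost every $\theta$ the support function of $D$ is differentiable, so only one boundary point has outer normal $\theta$. By (2.3) and Lemma 2.1(a), $\rho(\theta)=1/|\kappa|$ if that point lies in $J_\theta$, and $\rho(\theta)=0$ otherwise. Hence $P_\theta$ has at most two terms, with distinct frequencies and moduli $\rho(\pm\theta)^{1/2}/|D|$. Apply Theorems 3.2 and 3.3. In the symmetric case use

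$$\frac1{2\pi}\int_0^{2\pi}|1+e^{it}|^{2\beta}dt=\frac{\Gamma(1+2\beta)}{\Gamma(1+\beta)^2}.\qquad∎$$

**PROOF OF THEOREM 3.4.** Write $F=R+B$, and define $M^+$ for the moment as the infimum of $F$ over square integrable densities. Let $h=n^{-1/q}$, so that $h^p=n^{\beta-1}$.

*Upper bound.* Symmetrizing a density replaces $\hat w$ by its real part and does not increase $F$. Let $w$ be symmetric, let $t_L=\int_{|x|\le L}w$, and let $w_L=t_L^{-1}w1_{\{|x|\le L\}}$. Then

$$0\le1-\hat w_L\le(1-\hat w)/t_L,$$

so that $F(w_L)\le F(w)/t_L^2$. Since $m\le2$, the kernel $w_L$ satisfies Condition A. Letting $L\to\infty$ proves (a), and Theorem 3.1 gives

$$\limsup n^{1-\beta}\mathrm{MISE}_n^+\le M^+<\infty.$$

*Tightness.* Let $W_n$ be densities with $\mathrm{MISE}_n(W_n)\le Ch^p$. Let $Y_n$ have density $W_n$, and let $b_n^2\le Ch^p$ be the integrated squared bias. We show that $Y_n/h$ is tight.

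Choose $\chi\in C_c(\mathbb R^d\setminus\{0\})$ with $0\le\chi\le1$ and $\chi=1$ on $1\le|\xi|\le2$. Put

$$\Psi_t(y)=\int(1-\cos\xi\cdot y)\chi(\xi)\,\mu_t(d\xi).$$

By Lemma 4.2, these functions are equicontinuous for small $t$, and they converge as $t\to0$ to the same integral against $\mu$. The limit is positive for $y\ne0$, because the support of $\sigma$ spans $\mathbb R^d$. So there are $c_1,t_0>0$ such that $\Psi_t(y)\ge c_1$ for $1\le|y|\le2$ and $t\le t_0$. For such $t$, the Cauchy–Schwarz inequality gives

$$c_1\Pr(t\le|Y_n|\le2t)\le\int\{1-\operatorname{Re}\hat W_n(\xi/t)\}\chi\,d\mu_t\le Ct^{-p/2}b_n.\tag{4.12}$$

The function $\int(1-\cos\xi\cdot y)|\varphi|^2d\xi$ is continuous, is positive for $y\ne0$, and has a positive limit at infinity. It is therefore bounded below on $|y|\ge t_0$. The same argument as in (4.12) gives $\Pr(|Y_n|\ge t_0)\le Cb_n$. Summing (4.12) over $t=2^jLh\le t_0$, $j\ge0$, we obtain

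$$\Pr(|Y_n|\ge Lh)\le CL^{-p/2}+Ch^{p/2},$$

which proves tightness.

*Lower bound.* Put $w_n=h^dW_n(h\,\cdot)$. Every subsequence has a further subsequence along which $\hat w_n$ converges, uniformly on compact sets, to a characteristic function $k$. By (4.1),

$$n^{1-\beta}\mathrm{MISE}_n(W_n)=R(w_n)+\int|1-\hat w_n|^2d\mu_h+o(1).$$

By Fatou's lemma, $\liminf R(w_n)\ge(2\pi)^{-d}\int|k|^2$. Hence $k=\hat w$ for a square integrable density $w$. Lemma 4.2, applied with cut-off functions compactly supported in $\mathbb R^d\setminus\{0\}$, gives

$$\liminf\int|1-\hat w_n|^2d\mu_h\ge B(w).$$

Along the subsequence, therefore,

$$\liminf n^{1-\beta}\mathrm{MISE}_n(W_n)\ge F(w)\ge M^+.$$

Taking nearly optimal $W_n$ shows that $n^{1-\beta}\mathrm{MISE}_n^+\to M^+$ and that the infimum $M^+$ is attained. In particular it is positive. Since $F$ is strictly convex, the minimizer $w_+$ is unique, and hence symmetric.

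Under the hypothesis of (b), every subsequential limit is $w_+$, and the two lower bounds force $R(w_n)\to R(w_+)$. Pointwise convergence of $\hat w_n$ together with convergence of the norms gives convergence in $L^2$.

It remains to prove (c). By Lemma 4.3, $M^+$ is at least (3.1), with equality if and only if $\hat w_+=k_0$. If $d=m=1$, then $k_0=\delta/(\delta+\xi^2)$, which is the transform of the stated density.

In all other cases $q>2$. Suppose $\hat w_+=k_0$. Then, for almost every $\theta$, continuity gives

$$\hat w_+(r\theta)=\Lambda(\omega s(\theta)r^{-q})\qquad\text{for all }r>0.$$

Since $\hat w_+(0)=1$, we must have $s(\theta)>0$, and so $1-\hat w_+(r\theta)=o(r^2)$. The projection of $w_+$ on $\theta$ is then a point mass at zero. This is impossible for a density. ∎
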